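# DOMAINS OF ATTRACTION FOR THE $L_1$-WASSERSTEIN DISTANCE BETWEEN THE EMPIRICAL AND THE TRUE DISTRIBUTIONS ON THE LINE

Claude

*Autonomous unpublished manuscript*

Consider an i.i.d. sample from the law of an integrable, nondegenerate real random variable $X$. We prove that the $L_1$-Wasserstein distance between the empirical and the true distributions has a nondegenerate limit in law, under some centering and norming, if and only if $X$ is attracted to a stable law of index $\alpha\in[1,2]$. The limit is normal if and only if $X$ has infinite variance and is attracted to the normal law. For that case we give explicit norming constants and an error bound. This settles a conjecture of del Barrio, Giné and Matrán: asymptotic normality holds throughout the conjectured class, but the norming constants of the partial sums must be corrected by a bounded factor that need not converge. We find the sharp bounds for this factor.

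*AMS subject classifications.* Primary 60F05; secondary 60E07, 60G55, 62E20.

*Key words and phrases.* Wasserstein distance, empirical process, domains of attraction, Poisson functionals, Stein's method.

## 1. Introduction

Throughout, $X,X_i$, $i\in\mathbb N$, are i.i.d. real random variables, integrable and nondegenerate, with cdf $F$ and quantile function $Q$. We write $F_n$ for the empirical cdf of $X_1,\dots,X_n$ and $d_1$ for the $L_1$-Wasserstein distance, and we set

$$Z_n:=n\,d_1(F_n,F)=n\int_{-\infty}^\infty|F_n(t)-F(t)|\,dt.$$

We determine the distributions $F$ for which there exist $a_n>0$ and $c_n\in\mathbb R$ such that

$$\frac{Z_n-c_n}{a_n}\to_d\xi,\qquad \xi\text{ nondegenerate}.\tag{1.1}$$

For $x>0$ put

$$T_\pm(x)=\Pr\{\pm X>x\},\qquad T=T_++T_-,\qquad U(x)=\mathbb E(X^2\wedge x^2)=2\int_0^xyT(y)\,dy.$$

Let $DA_\alpha$ denote the domain of attraction of the $\alpha$-stable laws. The classical criteria are as follows [Feller (1971), Section XVII.5]. We have $X\in DA_2$ if and only if $x^2T(x)/U(x)\to0$, and then $U$ is slowly varying. For $\alpha<2$, we have $X\in DA_\alpha$ if and only if $T$ is regularly varying with exponent $-\alpha$ and $T_+/T$ has a limit at infinity.

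When $n\Pr\{X\ne0\}>1$, let $b_n$ be the unique positive solution of $nU(b_n)=b_n^2$. If $X\in DA_2$ and $\mathbb EX^2=\infty$, then $\sum_{i\le n}(X_i-\mathbb EX)/b_n$ is asymptotically standard normal.

Let $W$ be Brownian motion and let $k(s,t)=\operatorname{Cov}(|W(s)|,|W(t)|)$. For $0<s\le t$ [Nabeya (1951)],

$$k(s,t)=\sqrt{st}\,\mathcal K\big(\sqrt{s/t}\big),\qquad \mathcal K(\rho)=\frac2\pi\Big(\rho\arcsin\rho+\sqrt{1-\rho^2}-1\Big).$$

Two constants will be important:

$$\kappa_*:=\int_0^1\frac{\mathcal K(\rho)}\rho\,d\rho=1-\frac{4-2\log2}\pi\approx0.168,\qquad \kappa^*:=\mathcal K(1)=1-\frac2\pi\approx0.363.$$

The known results on (1.1) are in del Barrio, Giné and Matrán (1999), cited below as BGM. They extend theorems in Csörgő and Horváth (1993), which rest on the weighted approximations used by Csörgő, Csörgő, Horváth and Mason (1986). The next statement collects Theorems 2.3, 3.2, 4.2, 5.1 and 6.7 of BGM, with the constant as corrected in del Barrio, Giné and Matrán (2003).

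**THEOREM 1.1** (BGM).

(a) *If $\mathbb EX^2<\infty$, then $(Z_n-\mathbb EZ_n)/\sqrt n$ converges in law to $\int_0^1(|B|-\mathbb E|B|)\,dQ$. Here $B$ is a Brownian bridge, and the integral is the $L_2$ limit of the integrals over $[\varepsilon,1-\varepsilon]$.*

(b) *If $X\in DA_\alpha$ with $1\le\alpha<2$, then (1.1) holds, and $\xi$ is a functional of two independent Poisson processes.*

(c) *If $X\in DA_2$ and $\mathbb EX^2=\infty$, then $(Z_n-\mathbb EZ_n)/b_n$ is stochastically bounded. It converges in law to $\mathcal N(0,\kappa_*)$ if, in addition, $Q'$ exists, is locally bounded, and both $Q'(t)$ and $Q'(1-t)$ are equivalent at $0$ to $t^{-3/2}|\frac12\log t|^{a/2}$ for some $a\ge-1$.*

In their Section 6, BGM conjecture that the sequence in (c) converges without the additional assumption. They also prove some converses, but these concern either the uncentered distance under a prescribed norming or the convergence of a whole process in $L_1(\mathbb R)$.

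Later work has treated dependent samples [Dedecker and Merlevède (2017)], other costs [Berthet and Fort (2019)] and distances to a second distribution [see the survey by del Barrio, González-Sanz, Loubes and Rodríguez-Vítores (2025)]. To our knowledge, neither the conjecture nor the general converse has been settled. We settle both. Define

$$\kappa_n:=\frac1{U(b_n)}\sum_\pm\int_0^{b_n}\!\!\int_0^{b_n}k\big(T_\pm(x),T_\pm(y)\big)\,dx\,dy.\tag{1.2}$$

**THEOREM 1.2.** *Let $X$ be real, integrable and nondegenerate.*

(a) *There are constants for which (1.1) holds if and only if $X\in DA_\alpha$ for some $\alpha\in[1,2]$.*

(b) *There are constants for which (1.1) holds with $\xi$ normal if and only if $X\in DA_2$ and $\mathbb EX^2=\infty$. In this case $\kappa_*\le\kappa_n\le\kappa^*$ and*

$$\frac{Z_n-\mathbb EZ_n}{\sqrt{\kappa_n}\,b_n}\to_d\mathcal N(0,1).\tag{1.3}$$

(c) *There exists $X\in DA_2$ with $\mathbb EX^2=\infty$ for which every number in $[\kappa_*,\kappa^*]$ is a limit point of $\{\kappa_n\}$. For this $X$, no centering makes $(Z_n-c_n)/b_n$ converge in law.*

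So the conjecture fails with the norming $b_n$, and it holds, with a converse, with the norming $\sqrt{\kappa_n}\,b_n$. The article is arranged as follows.

1. We replace $Z_n$ by a functional of two Poisson processes and find what stochastic boundedness of this functional implies (Section 2).
2. We prove a nonasymptotic normal approximation for $Z_n$, deduce (1.3), and construct the example in (c) (Section 3).
3. We show that, when the variance is infinite, (1.1) forces either $X\in DA_2$ or regular variation of $T$ (Section 4).
4. We show that in the second case $T_+/T$ must converge (Section 5). The pieces are assembled in Section 6.

The normal approximation combines Stein's method with a covariance identity on Poisson space, a technique due to Peccati, Solé, Taqqu and Utzet (2010) and, in the form used here, to Privault and Torrisi (2013). For the converse there is no Lévy–Khinchin representation of $\xi$ from which to read off the tails of $X$. We recover $T$ from a first-order expansion in the intensity of the Poisson processes. The balance between $T_+$ and $T_-$ appears only at second order, where it satisfies a differential equation that excludes oscillation.

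## 2. The Poissonized Wasserstein distance

In this section and the next, $C$ denotes an absolute constant that may change from line to line.

A *profile* is a pair $\boldsymbol\Pi=(\Pi_+,\Pi_-)$ of nonincreasing, right continuous functions from $(0,\infty)$ to $[0,\infty)$ that vanish at infinity. We write $\Pi=\Pi_++\Pi_-$. An example is $\mathbf T=(T_+,T_-)$.

Let $\eta$ be a Poisson process on $\{+,-\}\times(0,\infty)$ whose intensity $dz$ is Lebesgue measure on each side. Put $N_\pm(s)=\eta(\{\pm\}\times(0,s])$ and $M_\pm(s)=N_\pm(s)-s$. Given a profile, the *size* of a point $z=(\pm,r)$ is

$$q(z)=q_\pm(r):=\operatorname{Leb}\{x:\Pi_\pm(x)\ge r\}.$$

The set of $z$ with $q(z)>x$ has measure $\Pi(x)$. For almost every $x$, $N_\pm(\Pi_\pm(x))$ counts the points on side $\pm$ of size greater than $x$.

For a bounded integrable profile and an interval $I$, define

$$Y_I(\boldsymbol\Pi):=\sum_\pm\int_I|M_\pm(\Pi_\pm(x))|\,dx,\qquad Y:=Y_{(0,\infty)}.$$

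We will often use the scaling relation $Y(\boldsymbol\Pi(a\,\cdot))=Y(\boldsymbol\Pi)/a$, the bound $\mathbb E|M_\pm(s)|\le\sqrt s\wedge2s$, and the estimate

$$\Pr\Big\{Y_{(K,\infty)}\ne\int_K^\infty\Pi(x)\,dx\Big\}\le\Pi(K).\tag{2.1}$$

**LEMMA 2.1.** *For $n\in\mathbb N$ and $\lambda>0$ there is a coupling such that*

$$\mathbb E|Y(\lambda\mathbf T)-Z_n|\le\big(\sqrt\lambda+2|\lambda-n|\big)\mathbb E|X|.$$

PROOF. We have $Z_n=\sum_\pm\int_0^\infty|\#\{i\le n:\pm X_i>x\}-nT_\pm(x)|\,dx$. Replace the sample size by an independent Poisson variable $\nu$ with mean $\lambda$, and replace $nT_\pm$ by $\lambda T_\pm$. The result has the law of $Y(\lambda\mathbf T)$. Adding or removing $X_i$ changes the expression by at most $|X_i|$, and $\mathbb E|\nu-n|\le\sqrt\lambda+|\lambda-n|$. The change of centering costs at most $|\lambda-n|\,\mathbb E|X|$. □

For a function $G$ of $\eta$, let $D_zG=G(\eta+\delta_z)-G(\eta)$. Let $\mathcal F_r$ be generated by $N_\pm(s)$, $s\le r$, and put $\mathcal F_z=\mathcal F_r$ for $z=(\pm,r)$. We need two results from the literature.

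**VARIANCE AND COVARIANCE FORMULAS** [Last and Penrose (2011), Theorem 1.1, inequality (1.8) and Theorem 1.5]. For square integrable functions $G,H$ of $\eta$,

$$\operatorname{Var}G=\sum_{j\ge1}\frac1{j!}\int(\mathbb ED_{z_1}\cdots D_{z_j}G)^2\,dz_1\cdots dz_j,\tag{2.2}$$

$$\operatorname{Var}G\le\int\mathbb E(D_zG)^2\,dz,\tag{2.3}$$

$$\operatorname{Cov}(G,H)=\int\mathbb E\big[D_zG\;\mathbb E(D_zH\mid\mathcal F_z)\big]\,dz.\tag{2.4}$$

**RIO'S INEQUALITY** [Rio (2009)]. A sum of independent centered variables $\zeta_i$ with total variance $s$ can be coupled with $W(s)$ at $L_2$ distance at most $C(s^{-1}\sum\mathbb E\zeta_i^4)^{1/2}$.

Splitting $M_\pm(s)$ into many small increments, we see that $M_\pm(s)$ and $W(s)$ can be coupled at $L_2$ distance at most $C$, whatever the value of $s$.

**LEMMA 2.2.** *For a bounded integrable profile and $K>0$, set $G=Y_{(0,K]}-\mathbb EY_{(0,K]}$ and*

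$$v=2\int_0^Kx\Pi(x)\,dx,\qquad w=\sup_{x\le K}x\sqrt{\Pi(x)},\qquad \tau^2=\sum_\pm\int_0^K\!\!\int_0^Kk(\Pi_\pm(x),\Pi_\pm(y))\,dx\,dy.$$

*Then $w^2\le v$, and*

(a) $\operatorname{Var}G\le v$ *and* $\mathbb EG^4\le9v^2+2K^2v$;

(b) $\kappa_*v\le\tau^2\le\kappa^*v$;

(c) $|\operatorname{Var}G-\tau^2|\le CKw$.

PROOF. The bound $w^2\le v$ follows from the monotonicity of $\Pi$.

(a) Put $\tilde q=q\wedge K$ and $\chi(m)=|m+1|-|m|\in[-1,1]$. For $z=(\pm,r)$,

$$D_zG=\int_0^{\tilde q(z)}\chi\big(M_\pm(\Pi_\pm(x))\big)\,dx.\tag{2.5}$$

Thus $|D_zG|\le\tilde q(z)$, and $\int\tilde q^{\,2}dz=v$. Inequality (2.3) gives $\operatorname{Var}G\le v$ and

$$\operatorname{Var}(G^2)\le\int\mathbb E(2|G|\tilde q+\tilde q^{\,2})^2dz\le8v^2+2K^2v.$$

(b) Consider one side. Let $\mu$ be the image of the measure $\sqrt{\Pi_\pm(x)}\,dx$ on $(0,K]$ under $x\mapsto\frac12\log\Pi_\pm(x)$, and put

$$E_m=\iint e^{-m|u-u'|}\,d\mu(u)\,d\mu(u')=\frac1\pi\int\frac m{m^2+t^2}|\hat\mu(t)|^2\,dt.$$

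Since $\mathcal K''(\rho)=\frac2\pi(1-\rho^2)^{-1/2}$ and $\mathcal K(0)=\mathcal K'(0)=0$, we have $\mathcal K(\rho)=\sum_{j\ge1}\beta_j\rho^{2j}$ with $\beta_j>0$. This side contributes $E_1$ to $v$ and $\sum_j\beta_jE_{2j}$ to $\tau^2$.

For $m\ge1$, the first expression for $E_m$ gives $E_m\le E_1$, and the second gives $E_m\ge E_1/m$. It remains to observe that $\sum\beta_j=\kappa^*$ and $\sum\beta_j/(2j)=\kappa_*$.

(c) Write $M=M_\pm$ and let $s\le t$. The functions $g_1(x)=\mathbb E|x+M(t-s)|$ and $g_2(x)=\mathbb E|x+W(t-s)|$ are 1-Lipschitz, and $|g_1-g_2|\le C$ by Rio's inequality. In

$$\operatorname{Cov}(|M(s)|,|M(t)|)=\operatorname{Cov}\big(|M(s)|,g_1(M(s))\big),$$

first replace $g_1$ by $g_2$, and then replace $M(s)$ by a coupled copy of $W(s)$. By Cauchy–Schwarz each step costs at most $C\sqrt s$, and the result is $k(s,t)$. Hence

$$|\operatorname{Var}G-\tau^2|\le C\sum_\pm\int_0^K\!\!\int_0^K\sqrt{\Pi_\pm(x\vee y)}\,dx\,dy\le CKw.\qquad\square$$

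The next lemma is the starting point for the converse.

**LEMMA 2.3.** *Let $\boldsymbol\Pi^n$ be bounded integrable profiles. If $Y(\boldsymbol\Pi^n)-c_n$ is stochastically bounded for some constants $c_n$, then*

$$\lim_{K\to\infty}\sup_n\Pi^n(K)=0\qquad\text{and}\qquad\sup_n\int_0^1x\Pi^n(x)\,dx<\infty.\tag{2.6}$$

PROOF. First consider a profile with $\Pi_-=0$, and omit the subscript $+$. Given $\varepsilon>0$, take $K=q(\varepsilon)$ in Lemma 2.2, so that $v\ge\varepsilon K^2$. We claim that there are absolute constants $c_0,\varepsilon_0>0$, and numbers $p(\varepsilon)>0$ depending only on $\varepsilon$, such that

$$\Pr\{|Y-c|\ge c_0\sqrt v\}\ge p(\varepsilon)\qquad\text{for all }c\in\mathbb R,\ \varepsilon\le\varepsilon_0.\tag{2.7}$$

We may assume $K>0$. By Lemma 2.2 there is an absolute integer $m\ge1$ such that $v\ge mK^2$ implies $\operatorname{Var}G\ge\kappa_*v/2$ and $\mathbb EG^4\le11v^2$.

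Suppose first that $v\ge mK^2$. Then $\mathbb E(G-c)^4\le C(\mathbb E(G-c)^2)^2$ for all $c$. The Paley–Zygmund inequality gives $\Pr\{(G-c)^2\ge\kappa_*v/4\}\ge p_0$ for an absolute $p_0\in(0,1)$. The difference $Y-G$ is constant on $\{N(\varepsilon)=0\}$, an event of probability at least $1-\varepsilon$. So (2.7) holds with $\varepsilon_0=p_0/2$.

Suppose now that $v<mK^2$, and put $S=100m$. Since $Sq(S)^2\le v$, we have $q(S)\le K/10$. Condition on the increments of $N$ after time $S$. These are independent of the events

$$\Omega_0=\{N(S)=0\},\qquad \Omega_1=\{N(\varepsilon)=N(S)=4S\}.$$

On $\Omega_0$ the variable $Y$ then takes a single value $y_0$. When we pass from $\Omega_0$ to $\Omega_1$, the integrand of $Y$ changes as follows:

- it does not decrease for $x>K$, where $\Pi<1/2$;
- it increases by at least $2S$ for $q(S)<x<K$;
- it decreases by at most $4S$ for $x<q(S)$.

Hence $Y\ge y_0+1.8SK-0.4SK\ge y_0+K$ on $\Omega_1$. For any $c$, it follows that $|Y-c|\ge K/2$ on all of $\Omega_0$ or on all of $\Omega_1$. Since $K\ge\sqrt{v/m}$, this proves (2.7).

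For a general profile, apply (2.7) to each side conditionally on the other. Stochastic boundedness then shows that, for each $\varepsilon\le\varepsilon_0$, the quantities $v_\pm^n=2\int_0^{q^n_\pm(\varepsilon)}x\Pi^n_\pm(x)\,dx$ are bounded in $n$. The inequalities $\varepsilon\,q^n_\pm(\varepsilon)^2\le v^n_\pm$ and $2\int_0^1x\Pi^n_\pm(x)\,dx\le v^n_\pm+\varepsilon$ give (2.6). □

## 3. The domain of attraction of the normal law: infinite variance case

We begin with an inequality that holds for every integrable $X$. Set

$$\omega_n^2:=\frac{\sup_{x\le b_n}x^2T(x)}{U(b_n)},\qquad \rho_n:=\frac{b_n}{U(b_n)}\int_{b_n}^\infty T(x)\,dx.$$

**THEOREM 3.1.** *If $n\Pr\{X\ne0\}>1$, then $\kappa_*\le\kappa_n\le\kappa^*$ and*

$$d_1\Big(\mathcal L\Big(\frac{Z_n-\mathbb EZ_n}{b_n}\Big),\,\mathcal N(0,\kappa_n)\Big)\le C(\omega_n+\rho_n),$$

*where $C$ is an absolute constant.*

PROOF. Apply Lemma 2.2 with $\boldsymbol\Pi=n\mathbf T(b_n\cdot)$ and $K=1$. Then $v=1$, $w=\omega_n\le1$, $\tau^2=\kappa_n$ and $\int_1^\infty\Pi=\rho_n$. The bounds on $\kappa_n$ are Lemma 2.2(b).

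*Reduction to $G$.* Since $\Pi(x)\le n\wedge(w^2/x^2)$ for $x\le1$,

$$\frac{\sqrt n\,\mathbb E|X|}{b_n}=\frac1{\sqrt n}\int_0^\infty\Pi(x)\,dx\le2w+\rho_n.$$

Also $\mathbb EY_{(1,\infty)}\le2\rho_n$. By Lemma 2.1, the variables $(Z_n-\mathbb EZ_n)/b_n$ and $G$ can be coupled at $L_1$ distance at most $C(w+\rho_n)$. It therefore suffices to prove $d_1(\mathcal L(G),\mathcal N(0,\tau^2))\le Cw$.

*Stein's method.* For a 1-Lipschitz function $\varphi$, the equation

$$\tau^2f'(x)-xf(x)=\varphi(x)-\int\varphi\,d\mathcal N(0,\tau^2)$$

has a solution with $|f'|\le1/\tau$ and $|f''|\le2/\tau^2$ [Chen, Goldstein and Shao (2011), Lemma 2.4]. Put

$$H_z=\mathbb E(D_zG\mid\mathcal F_z),\qquad\gamma_z=H_zD_zG,\qquad\Gamma=\int\gamma_z\,dz.$$

By (2.4), $\mathbb E\Gamma=\operatorname{Var}G$ and $\mathbb EGf(G)=\int\mathbb E[H_zD_zf(G)]\,dz$. Moreover, $|D_zf(G)-f'(G)D_zG|\le C\tilde q(z)^2$ and $|H_z|\le\tilde q(z)$. Consequently,

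$$d_1(\mathcal L(G),\mathcal N(0,\tau^2))\le C\Big(|\operatorname{Var}G-\tau^2|+\int\tilde q^{\,3}dz+\sqrt{\operatorname{Var}\Gamma}\Big).\tag{3.1}$$

The first term is at most $Cw$ by Lemma 2.2(c). The second equals $3\int_0^1x^2\Pi(x)\,dx\le3w$.

*The variance of $\Gamma$.* The two sides contribute independent terms to $\Gamma$, so we treat one and omit its sign. We use the following maximal correlation inequality, of the type found in Dembo, Kagan and Shepp (2001). If $\gamma$ is a bounded function of $(N(s))_{s\ge t}$ and $u\le t$, then

$$\operatorname{Var}\mathbb E(\gamma\mid\mathcal F_u)\le\frac ut\operatorname{Var}\gamma.\tag{3.2}$$

To verify it, note that $\mathbb E(\gamma\mid\mathcal F_t)$ is a function of $N(t)$. Its $j$th kernel in (2.2) is therefore constant on $(0,t]^j$ and zero elsewhere. The $j$th kernel of $\mathbb E(\gamma\mid\mathcal F_u)$ is the same constant on $(0,u]^j$ and zero elsewhere. This gives (3.2).

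By (2.5) and the Markov property, $H_t$ is a function of $N(t)$, and $\gamma_t$ is a function of $(N(s))_{s\ge t}$. Also $|\gamma_t|\le\tilde q(t)^2$ and $\tilde q(r)\le w/\sqrt r$.

Let $r<t$ and $u=\sqrt{rt}$. Split the integral (2.5) for $D_rG$ at $x=\tilde q(u)$. This writes $\gamma_r$ as the sum of an $\mathcal F_u$-measurable variable bounded by $\tilde q(r)^2$ and a variable bounded by $\tilde q(r)\tilde q(u)$. By (3.2),

$$|\operatorname{Cov}(\gamma_r,\gamma_t)|\le\tilde q(t)^2\Big(\tilde q(r)^2\sqrt{u/t}+\tilde q(r)\tilde q(u)\Big)\le2w^2\,\tilde q(t)^2\,r^{-3/4}t^{-1/4}.$$

Integrating over $r<t$ and adding the two sides, we get $\operatorname{Var}\Gamma\le16w^2\int\tilde q^{\,2}dz=16w^2$. Substitution in (3.1) completes the proof. □

**COROLLARY 3.2.** *If $X\in DA_2$ and $\mathbb EX^2=\infty$, then (1.3) holds.*

PROOF. Here $b_n\to\infty$, $U(x)\to\infty$ and $x^2T(x)=o(U(x))$. Since $U$ is nondecreasing, $\omega_n\to0$. Since $U$ is slowly varying, Karamata's theorem gives $\int_b^\infty x^{-2}U(x)\,dx\sim U(b)/b$, and so $\rho_n\to0$. Now apply Theorem 3.1 and the bound $\kappa_n\ge\kappa_*$. □

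REMARK 3.1. If $T(x)$ lies between two positive multiples of $x^{-2}(\log x)^a$ for large $x$, with $a\ge0$, then the bound in Theorem 3.1 is $O((\log n)^{-1/2})$. No smoothness or tail balance is needed. We do not prove that this rate is optimal.

We next show that the factor $\kappa_n$ cannot be dropped and that its bounds cannot be improved.

**PROPOSITION 3.3.** *For every $\kappa\in(\kappa_*,\kappa^*)$ there is $X\in DA_2$ with infinite variance for which $\kappa_n\to\kappa$. There is also such an $X$ for which the set of limit points of $\{\kappa_n\}$ is $[\kappa_*,\kappa^*]$.*

PROOF. Given a grid $1=x_0<x_1<\cdots\to\infty$, let $X$ take its values in the grid, with $\Pr\{X\ge x_j\}=x_j^{-2}$. Then $x^2T(x)\le1$. Also $\mathbb EX^2=\sum_j(1-x_j^2/x_{j+1}^2)=\infty$, because $\prod_jx_j^2/x_{j+1}^2=0$. Hence $X\in DA_2$.

On the cell $[x_{j-1},x_j)$ we have $T=x_j^{-2}$, so the integral of $\sqrt T$ over this cell is $1-x_{j-1}/x_j$. Suppose that $x_{j+1}=rx_j$ for all large $j$, where $r>1$. If $b_n$ lies in the $m$th cell, then the double integral in (1.2) and $U(b_n)=\int_0^{b_n}\!\int_0^{b_n}T(x)\wedge T(y)\,dx\,dy$ equal, respectively,

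$$m(1-r^{-1})^2\sum_{j\in\mathbb Z}\mathcal K(r^{-|j|})+O(1)\qquad\text{and}\qquad m(1-r^{-1})^2\sum_{j\in\mathbb Z}r^{-|j|}+O(1).$$

Thus, whatever the initial part of the grid,

$$\kappa_n\to\kappa(r):=\frac{\sum_{j\in\mathbb Z}\mathcal K(r^{-|j|})}{\sum_{j\in\mathbb Z}r^{-|j|}}.$$

The function $\kappa(r)$ is continuous and tends to $\kappa^*$ as $r\to\infty$. As $r\downarrow1$ it tends to $\int_0^\infty\mathcal K(e^{-u})\,du=\kappa_*$, by Riemann sums. This proves the first assertion.

For the second, choose $r_i>1$ so that every point of $[\kappa_*,\kappa^*]$ is a limit point of $\{\kappa(r_i)\}$. The numbers $b_n$ and $\kappa_n$ depend only on the grid up to its first point beyond $b_n$. At stage $i$, continue the finite grid already fixed with ratio $r_i$. Choose $n_i>n_{i-1}$ with $|\kappa_{n_i}-\kappa(r_i)|<1/i$, and then fix a longer initial part of the grid that reaches beyond $b_{n_i}$. Since $b_n\ge\sqrt n$, the resulting grid tends to infinity, and it has the required property. □

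## 4. The converse I: regular variation of the tails

In this section we assume $\mathbb EX^2=\infty$ and (1.1). Put $\boldsymbol\Pi^n=n\mathbf T(a_n\cdot)$. Let $\mathcal C$ be the set of profiles that are subsequential limits of $\{\boldsymbol\Pi^n\}$, where convergence means pointwise convergence at continuity points. We use the following result.

**FELLER'S LEMMA** [Feller (1971), Section VIII.8, Lemma 3]. Let $H$ be monotone and let $y_j\to\infty$. Suppose that $jH(y_jx)$ converges on a dense set to a function that is finite and positive on some interval. Then the limit has the form $cx^{\rho}$, and $H$ is regularly varying with exponent $\rho$.

**PROPOSITION 4.1.** *We have $a_n\to\infty$ and $a_{n+1}/a_n\to1$, and every subsequence of $\{\boldsymbol\Pi^n\}$ has a further subsequence converging to a profile. Moreover, one of the following holds:*

(i) $X\in DA_2$;

(ii) *$T$ is regularly varying with exponent $-\alpha$ for some $\alpha\in[1,2)$, and every $\boldsymbol\Pi\in\mathcal C$ satisfies $\Pi(x)=cx^{-\alpha}$ for some $c>0$.*

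PROOF. *Step 1: Compactness.* Suppose that $a_n/\sqrt n$ is bounded along a subsequence. Along it, by Lemma 2.1, $Y(n\mathbf T(\sqrt n\,\cdot))-c_n/\sqrt n$ is stochastically bounded. Lemma 2.3 then shows that $U(\sqrt n)$ is bounded along the subsequence, which contradicts $\mathbb EX^2=\infty$. Hence $a_n/\sqrt n\to\infty$.

Since $\mathbb E|Z_{n+1}-Z_n|\le2\mathbb E|X|$, the convergence of types theorem gives $a_{n+1}/a_n\to1$. By Lemma 2.1, for every $j\in\mathbb N$ and with $m=\lfloor n/j\rfloor$,

$$\frac{a_n}{a_m}Y(\boldsymbol\Pi^n/j)-\frac{c_m}{a_m}\to_d\xi\qquad\text{as }n\to\infty.\tag{4.1}$$

The case $j=1$ and Lemma 2.3 give (2.6). Put

$$v_n=2\int_0^1x\Pi^n(x)\,dx=\frac{nU(a_n)}{a_n^2},\qquad\bar v=\sup_nv_n<\infty.$$

Then $\Pi^n(x)\le\bar v/x^2$ for $x\le1$. Helly's theorem and (2.6) provide the convergent subsequences, and Fatou's lemma gives $\int_0^1x\Pi(x)\,dx<\infty$ for all $\boldsymbol\Pi\in\mathcal C$.

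*Step 2: The zero profile.* Suppose that $\boldsymbol\Pi^n\to0$ along a subsequence. By (2.1), with probability tending to one, $Y(\boldsymbol\Pi^n)$ differs by a constant from the variable $G$ of Lemma 2.2 with $K=1$. Lemma 2.2(a) and Fatou's lemma show that $\mathbb E\xi^4<\infty$. Since $\xi$ is nondegenerate, we also get $\liminf v_n>0$ along the subsequence.

In particular, if $\mathcal C=\{0\}$, then

$$\frac{a_n^2T(a_n)}{U(a_n)}=\frac{\Pi^n(1)}{v_n}\to0.$$

Because $a_{n+1}/a_n\to1$, this implies $x^2T(x)/U(x)\to0$, so (i) holds.

*Step 3: Nonzero profiles.* Suppose that $\boldsymbol\Pi^n\to\boldsymbol\Pi\ne0$ along a subsequence. Let $m_{n,j}$ be a median of $Y(\boldsymbol\Pi^n/j)$. By (2.1), (2.6) and Lemma 2.2(a), the sequence $Y(\boldsymbol\Pi^n/j)-m_{n,j}$ is stochastically bounded for each $j$. After a diagonal extraction, it converges in law to some $\xi_j$ for every $j$. By (4.1) and convergence of types,

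$$\xi_j=_d\theta_j\xi+t_j\qquad\text{with }\theta_j\ge0.$$

We claim that, as $j\to\infty$,

$$\xi_j\to0\text{ in probability},\qquad j\Pr\{\xi_j>x\}\to\Pi(x)\text{ at continuity points of }\Pi.\tag{4.2}$$

Fix $0<\delta<\varepsilon<1/2$, and work with the profile $\boldsymbol\Pi^n/j$. All estimates below are uniform in $n$. By Lemma 2.2(a),

$$\Pr\{|Y_{(0,\delta]}-\mathbb EY_{(0,\delta]}|>\varepsilon\}\le\frac{2\bar v\delta^2}{\varepsilon^4j}+O(j^{-2}).\tag{4.3}$$

Let $\zeta$ be the largest size of a point, so that $\Pr\{\zeta>y\}=1-\exp(-\Pi^n(y)/j)$. The probability of two or more points of size greater than $\delta$ is $O(j^{-2})$. If there is no such point, then $Y_{(\delta,\infty)}=j^{-1}\int_\delta^\infty\Pi^n$. If there is exactly one, on side $\pm$, and $j$ is large, then $Y_{(\delta,\infty)}$ exceeds this value by

$$\int_\delta^\zeta\big(1-2\Pi^n_\pm(x)/j\big)\,dx\in[(1-\varepsilon)(\zeta-\delta),\,\zeta-\delta].$$

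Therefore there are constants $e_{n,j}$ such that, outside an event whose probability is bounded by an expression of the form (4.3),

$$(1-\varepsilon)\zeta-2\varepsilon\le Y(\boldsymbol\Pi^n/j)-e_{n,j}\le\zeta+\varepsilon.$$

This implies $|m_{n,j}-e_{n,j}|\le2\varepsilon$ for large $j$. Letting $n\to\infty$, $j\to\infty$, $\delta\to0$ and $\varepsilon\to0$, in that order, proves (4.2).

The first limit in (4.2) forces $\theta_j\to0$ and $t_j\to0$. The second then shows that $\theta_j>0$ for large $j$, and that $j\Pr\{\xi>x/\theta_j\}\to\Pi(x)$ at continuity points. By Feller's lemma, $\Pi(x)=cx^{-\alpha}$ with $c>0$, and $\Pr\{\xi>x\}$ is regularly varying with exponent $-\alpha$. Here $0<\alpha<2$, since $\Pi$ vanishes at infinity and $\int_0^1x\Pi(x)\,dx<\infty$.

In particular, $\alpha$ is determined by $\xi$, and $\mathbb E\xi^4=\infty$. By Step 2, $0\notin\mathcal C$. So every element of $\mathcal C$ has the form just found, with the same $\alpha$. It follows that $T(a_nx)/T(a_n)\to x^{-\alpha}$ along the whole sequence. As $a_{n+1}/a_n\to1$, the function $T$ is regularly varying with exponent $-\alpha$. Integrability of $X$ gives $\alpha\ge1$. □

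## 5. The converse II: balance of the tails

Fix $\alpha\in[1,2)$. Constants may now depend on $\alpha$ and on the test functions being used. Let $\mathcal P$ be the set of profiles with $\Pi(x)=x^{-\alpha}$. It is invariant under the maps

$$(S_h\boldsymbol\Pi)(x)=h^\alpha\boldsymbol\Pi(hx),\qquad h>0.$$

For $\boldsymbol\Pi\in\mathcal P$ and $\lambda>0$, write $h=\lambda^{1/\alpha}$ and $m^-=\max(-m,0)$, and define

$$Y^*(\lambda\boldsymbol\Pi)=\sum_\pm\int_0^\infty\big(|M_\pm(\lambda\Pi_\pm(x))|-\lambda\Pi_\pm(x)I_{x>1}\big)\,dx,$$

$$L=\sum_\pm\int_0^\infty\big(N_\pm(\lambda\Pi_\pm(x))-\lambda\Pi_\pm(x)I_{x\le1}\big)\,dx,$$

$$R^0=\sum_\pm\int_0^\infty\big(M_\pm(\lambda\Pi_\pm(x))^--\lambda\Pi_\pm(x)I_{x>1}\big)\,dx,\qquad R=R^0-\mathbb ER^0.$$

These integrals converge almost surely. Near $0$ this holds because $x^{-\alpha/2}$ is integrable, and the integrands vanish for all large $x$. The identity $|m|=m+2m^-$ gives $Y^*=L+2R^0$. Since $\lambda\boldsymbol\Pi(x)=(S_h\boldsymbol\Pi)(x/h)$, we also have

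$$Y^*(\lambda\boldsymbol\Pi)=hY^*(S_h\boldsymbol\Pi)+\text{const},\qquad R(\lambda\boldsymbol\Pi)=hR(S_h\boldsymbol\Pi).\tag{5.1}$$

The purpose of this decomposition is that $L$ does not depend in law on the balance of the tails, while $R$ has moments of all orders.

**LEMMA 5.1.** (a) *The law of $L$ does not depend on $\boldsymbol\Pi\in\mathcal P$. For $\lambda\le1$ and $\delta>0$,*

$$\Pr\{|L|>\delta\}\le C_\delta\lambda,\qquad\mathbb E(|L|\wedge1)\le Ch\log(e/h).$$

(b) *For every $p<\infty$, $\|R\|_p\le C_ph$.*

(c) *As $x\to\infty$, $\Pr\{Y^*(\lambda\boldsymbol\Pi)>x\}\sim\lambda x^{-\alpha}$.*

PROOF. (a) The variable $L$ is a compensated sum of the sizes of the points, and the sizes form a Poisson process whose intensity has tail $\lambda x^{-\alpha}$. So $L$ is $\alpha$-stable, with a law independent of $\boldsymbol\Pi$, and $\Pr\{L>x\}\sim\lambda x^{-\alpha}$.

The integral over $x>1$ is nonzero with probability at most $\lambda$. The integral over $x\le1$ is centered and has variance $2\lambda/(2-\alpha)$. Its absolute mean is at most

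$$\int_0^h(h/x)^{\alpha/2}dx+2\int_h^1(h/x)^\alpha dx\le Ch\log(e/h).$$

Both bounds follow.

(b) By (5.1) we may take $\lambda=1$. For $x\le1$, the integrands in $R^0$ have $L_p$ norm at most $C_px^{-\alpha/2}$. For $x>1$ they equal $-\Pi_\pm(x)I\{N_\pm(\Pi_\pm(x))\ge1\}$, whose $L_p$ norm is at most $x^{-\alpha(1+1/p)}$. Now apply Minkowski's inequality.

(c) This follows from the tail of $L$, since $\mathbb ER^2<\infty$ and $\alpha<2$. □

The next lemma is a subsequential form of Theorem 1.1(b).

**LEMMA 5.2.** *Let $T$ be regularly varying with exponent $-\alpha$. Suppose that, along a subsequence, $\boldsymbol\Pi^n=n\mathbf T(a_n\cdot)\to c\boldsymbol\Pi$ with $c>0$ and $\boldsymbol\Pi\in\mathcal P$. Then, along that subsequence,*

$$\frac{Z_n}{a_n}-\int_1^\infty\Pi^n(x)\,dx\to_dY^*(c\boldsymbol\Pi).$$

PROOF. We have $n/a_n^2\sim c/(a_n^2T(a_n))\to0$. By Lemma 2.1 we may therefore replace $Z_n/a_n$ by $Y(\boldsymbol\Pi^n)$. We compare the integrals over three intervals, where $\delta<1<K$.

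On $(\delta,K]$ they converge in $L_1$, by dominated convergence and the bound $\mathbb E|M_\pm(s)-M_\pm(t)|\le\sqrt{|s-t|}$. On $(0,\delta]$ the expectation is at most $2\int_0^\delta\sqrt{\Pi^n}$, which by Karamata's theorem tends to a constant times $\delta^{1-\alpha/2}$. On $(K,\infty)$ the centered integral vanishes outside an event of probability at most $\Pi^n(K)\to cK^{-\alpha}$.

The last two estimates also hold for the limit variable. Letting $\delta\to0$ and $K\to\infty$ proves the lemma. □

**PROPOSITION 5.3.** *Let $\mathcal C\subset\mathcal P$ be nonempty and invariant under all the maps $S_h$. Suppose that the laws of $Y^*(\boldsymbol\Pi)$, $\boldsymbol\Pi\in\mathcal C$, are translates of one another. Then there is $p\in[0,1]$ such that every element of $\mathcal C$ equals $(p,1-p)x^{-\alpha}$ or $(1-p,p)x^{-\alpha}$.*

PROOF. The functions $\Pi_\pm$ are monotone and add up to $x^{-\alpha}$, so they are locally Lipschitz. We can write

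$$-\Pi_\pm'(x)=\frac{1\pm A(x)}2\,\alpha x^{-1-\alpha},\qquad|A|\le1.$$

Put $V=\Pi_+-\Pi_-$, so that $V'=-\alpha Ax^{-1-\alpha}$. We must show that $A$ is a.e. constant and that $A^2$ is the same throughout $\mathcal C$. Objects associated with a second profile $\tilde{\boldsymbol\Pi}\in\mathcal C$ will carry a tilde.

*Step 1: Fixing the translation.* By (5.1) and the hypotheses, for each $\lambda$ there is a constant $\beta$ with $L+2R=_d\tilde L+2\tilde R+\beta$. Let $f_K(y)=(-K)\vee(y\wedge K)$. By dominated convergence, as $K\to\infty$,

$$\mathbb E[f_K(L+2R)-f_K(L)]\to2\mathbb ER=0,\qquad\mathbb E[f_K(\tilde L+2\tilde R+\beta)-f_K(\tilde L)]\to\beta.$$

The left sides are equal because $L=_d\tilde L$. Hence $\beta=0$, and

$$L+2R=_d\tilde L+2\tilde R\qquad\text{for all }\lambda>0.\tag{5.2}$$

*Step 2: A second-order expansion as $\lambda\to0$.* Let $f$ be smooth, with $g=f'$ supported in a compact subset of $(2\delta,\infty)$ for some $\delta>0$. Then

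$$|f(L+2R)-f(L)-2g(L)R|\le CR^2\big(I_{|L|>\delta}+I_{2|R|>\delta}\big).$$

By Lemma 5.1 and Hölder's inequality, the right side has expectation $O(h^2\lambda^{1-\varepsilon})$ for every $\varepsilon>0$. This is $o(\lambda^2)$ for small $\varepsilon$, since $h^2=\lambda^{2/\alpha}$ and $\alpha<2$. Thus

$$\mathbb Ef(L+2R)-\mathbb Ef(L)=2\operatorname{Cov}(g(L),R)+o(\lambda^2).\tag{5.3}$$

We evaluate the covariance by (2.4). If $z$ is a point of size $x$ on side $\pm$, then

$$D_zg(L)=g(L+x)-g(L),\qquad D_zR=-\int_0^x1\wedge M_\pm(\lambda\Pi_\pm(y))^-\,dy.$$

Since $M_\pm(s)^-\le s$,

$$|D_zR|\le\Lambda(x):=\int_0^x1\wedge(\lambda y^{-\alpha})\,dy\le\min\big\{x,\ h(1+\log^+(x/h))\big\}.$$

Replacing $D_zg(L)$ by $g(x)$ in (2.4) produces an error of at most

$$\lambda\int_0^\infty\mathbb E|g(L+x)-g(L)-g(x)|\;\Lambda(x)\,\alpha x^{-1-\alpha}dx.$$

For $x\le\delta$, the expectation is at most $Cx\Pr\{|L|>\delta\}\le Cx\lambda$. This range contributes at most $C\lambda^2\int_0^\delta\Lambda(x)x^{-\alpha}dx$, which is $o(\lambda^2)$ by dominated convergence.

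For $x>\delta$, the expectation is at most $C\,\mathbb E(|L|\wedge1)$, because $g(0)=0$. This range contributes at most $C\lambda h^2\log^2(e/h)$, which is also $o(\lambda^2)$.

Now put

$$\phi(s)=\mathbb E\big(1\wedge M_+(s)^-\big),\qquad\Delta_\pm(x)=\int_0^x\phi(\lambda\Pi_\pm(y))\,dy,\qquad\psi(x)=g(x)x^{-1-\alpha}.$$

Since $\mathbb ED_zR=-\Delta_\pm(x)$, equation (5.3) becomes

$$\mathbb Ef(L+2R)-\mathbb Ef(L)=-\alpha\lambda\int\psi\,\big[(\Delta_++\Delta_-)+A(\Delta_+-\Delta_-)\big]\,dx+o(\lambda^2).\tag{5.4}$$

We need two properties of $\phi$. For $j\le s\le j+1$, with $j\ge0$ an integer,

$$\phi(s)=\Pr\{N_+(s)<j\}+(s-j)\Pr\{N_+(s)=j\}.$$

In the interior of this interval, $\phi'(s)=s^{-1}(s-j)(j+1-s)\Pr\{N_+(s)=j\}\ge0$. So $\phi$ is nondecreasing, and $\phi(s)=se^{-s}$ for $s\le1$. In particular, locally uniformly in $x$,

$$\lambda^{-1}\big(\Delta_\pm(x)-\Delta_\pm(1)\big)\to\int_1^x\Pi_\pm(y)\,dy.$$

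Set $J_\lambda=(\Delta_+-\Delta_-)/\lambda$. Then, locally uniformly,

$$J_\lambda(x)=J_\lambda(1)+\int_1^xV(y)\,dy+o(1).\tag{5.5}$$

If $\int\psi=0$, the term $\Delta_++\Delta_-$ makes the same contribution to (5.4) for all profiles in $\mathcal P$, up to $o(\lambda^2)$. Comparing (5.4) for two profiles by means of (5.2), we obtain

$$\lim_{\lambda\to0}\int\psi\,\big(AJ_\lambda-\tilde A\tilde J_\lambda\big)\,dx=0\qquad\text{for all }\psi\in C_c^\infty(0,\infty)\text{ with }\int\psi=0.\tag{5.6}$$

*Step 3: A differential equation.* Suppose that $A$ is not a.e. constant. For $\tilde{\boldsymbol\Pi}=S_t\boldsymbol\Pi$ we have

$$\tilde A(x)=A(tx),\qquad\tilde J_\lambda(x)=t^{\alpha-1}J_{\lambda t^\alpha}(tx).$$

We claim that the functions $1$, $A$ and $A(t\,\cdot)$ are linearly independent for some $t$. If not, then $A(t\,\cdot)=c(t)A+d(t)$ a.e. for every $t$. Dilations preserve the essential supremum and infimum of $A$, so $|c(t)|=1$. Then $c(t)=c(\sqrt t)^2=1$ and $d(t)=0$. So $A$ is invariant under dilations and hence a.e. constant, contrary to our assumption.

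For such a $t$, choose $\psi$ with $\int\psi=\int\psi\,A(t\,\cdot)=0$ and $\int\psi A=1$. By (5.5) for both profiles and (5.6), $J_\lambda(1)$ has a finite limit. Thus $J_\lambda$ converges locally uniformly to a function $J$ with

$$J'=V,\qquad J''=-\alpha Ax^{-1-\alpha}.$$

Put $\ell=AJ$. By (5.6), now applied for every $t$, the function $t^{\alpha-1}\ell(tx)-\ell(x)$ is a.e. constant in $x$. So the distribution $x^\alpha\ell'$ on $(0,\infty)$ is invariant under dilations, and is therefore constant. We conclude that, for some constants $C_1,C_2$,

$$A(x)J(x)=\ell(x)=C_1+C_2\int_1^xy^{-\alpha}dy\qquad\text{a.e.}\tag{5.7}$$

*Step 4: Equation (5.7) leads to a contradiction.* Suppose first that $\ell=0$. Then $A=0$ a.e. on $\{J\ne0\}$. The derivative of a locally Lipschitz function vanishes a.e. on each of its level sets. Applying this to $J$ and then to $J'$ gives $J''=0$ a.e. on $\{J=0\}$. So $A=0$ a.e., a contradiction.

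Suppose now that $\ell\ne0$. Since $\alpha\ge1$, there is an interval $(0,x_0)$ on which $\ell$ has constant sign and $|\ell|\ge c>0$. There $|J|\ge c$, so the continuous function $J$ has constant sign, and so does $A$. Hence $V$ is monotone on $(0,x_0)$, and it is either nonnegative or nonpositive on some smaller interval $(0,x_1)$.

Because $\phi$ is nondecreasing, the integrand in

$$J_\lambda(x_1)=\int_0^{x_1}\frac{\phi(\lambda\Pi_+(y))-\phi(\lambda\Pi_-(y))}\lambda\,dy$$

is of one sign. It converges pointwise to $V(y)$, so Fatou's lemma gives

$$\int_0^{x_1}|V(y)|\,dy\le|J(x_1)|<\infty.\tag{5.8}$$

Therefore $J$ is bounded on $(0,x_1)$, and $|A|=|\ell|/|J|\ge c'>0$ a.e. there. As $A$ has constant sign, it follows that

$$|V(x)-V(x_1)|\ge c'(x^{-\alpha}-x_1^{-\alpha}),\qquad0<x<x_1.$$

Since $\alpha\ge1$, this contradicts (5.8).

*Step 5: The value of the constant.* We have shown that $A$ equals a constant $a$ a.e., so that $V=ax^{-\alpha}$. For two profiles in $\mathcal C$, (5.5) and (5.6) now give

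$$(a^2-\tilde a^2)\int\psi(x)\int_1^xy^{-\alpha}dy\,dx=0\qquad\text{whenever }\int\psi=0.$$

Hence $a^2=\tilde a^2$, and the proposition holds with $p=(1+a)/2$. □

## 6. Proof of Theorem 1.2

*Sufficiency, and the form of the limit.* There are three cases.

If $X\in DA_2$ and $\mathbb EX^2=\infty$, Corollary 3.2 gives (1.3), and Theorem 3.1 gives the bounds on $\kappa_n$.

If $X\in DA_\alpha$ with $1\le\alpha<2$, choose $a_n$ so that $nT(a_n)\to1$. Lemma 5.2 applies along the whole sequence. By Lemma 5.1(c), the limit is neither degenerate nor normal.

If $\mathbb EX^2<\infty$, Theorem 1.1(a) gives convergence to the $L_2$ limit $\xi$ of

$$\xi_\varepsilon=\int_{[\varepsilon,1-\varepsilon]}(|B|-\mathbb E|B|)\,dQ.$$

Since $\operatorname{Cov}(|B(s)|,|B(t)|)>0$ on $(0,1)^2$ and $dQ\ne0$, we have $\operatorname{Var}\xi>0$. To see that $\xi$ is not normal, put $I_\varepsilon=(0,1)\setminus[\varepsilon,1-\varepsilon]$. The Gaussian concentration inequality [BGM, (5.2)], applied to truncated integrals and passed to the limit, gives

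$$\Pr\{|\xi-\xi_\varepsilon|>t\}\le2\exp\Big(-\frac{2t^2}{\pi^2s_\varepsilon^2}\Big),\qquad s_\varepsilon^2=\iint_{I_\varepsilon^2}(u\wedge u'-uu')\,dQ(u)\,dQ(u').$$

The same double integral over $(0,1)^2$ equals $\operatorname{Var}X$, so $s_\varepsilon\to0$. Each $\xi_\varepsilon$ is bounded below. Therefore $t^{-2}\log\Pr\{\xi<-t\}\to-\infty$ as $t\to\infty$, which is impossible for a nondegenerate normal variable.

*Necessity in* (a). Assume (1.1). If $\mathbb EX^2<\infty$, then $X\in DA_2$. Otherwise Proposition 4.1 applies, and only its case (ii) needs attention.

By Lemma 5.2, whenever $c\boldsymbol\Pi\in\mathcal C$ with $\boldsymbol\Pi\in\mathcal P$, the law of $\xi$ is a translate of that of $Y^*(c\boldsymbol\Pi)$. By Lemma 5.1(c), the constant $c$ is determined by $\xi$. After multiplying $a_n$ by a constant, we may assume $c=1$. Then $\mathcal C\subset\mathcal P$ and $nT(a_n)\to1$.

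For $h>0$ and $m=\lfloor h^\alpha n\rfloor$, regular variation gives $a_m/a_n\to h$. So if $\boldsymbol\Pi^n\to\boldsymbol\Pi$ along a subsequence, then $\boldsymbol\Pi^m\to S_h\boldsymbol\Pi$ along it. Thus $\mathcal C$ satisfies the hypotheses of Proposition 5.3, and the bounded sequence $u_n=nT_+(a_n)$ has at most two limit points. Moreover,

$$|u_{n+1}-u_n|\le T(a_{n+1})+n|T(a_{n+1})-T(a_n)|\to0.$$

Hence $u_n$ converges. Since $a_{n+1}/a_n\to1$, the ratio $T_+(x)/T(x)$ converges as $x\to\infty$. Therefore $X\in DA_\alpha$.

*Necessity in* (b). If (1.1) holds with $\xi$ normal, then by (a) the variable $X$ falls under one of the three cases above. Convergence of types excludes the second and the third.

*Part* (c). Take the second example of Proposition 3.3. By (1.3), the sequence $(Z_n-\mathbb EZ_n)/b_n$ has $\mathcal N(0,\kappa)$ as a subsequential limit for every $\kappa\in[\kappa_*,\kappa^*]$. These laws are not translates of one another, so no change of centering gives convergence. □
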